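# Singular Fluctuation in Bayesian Estimation of Large Restricted Boltzmann Machines at a Product Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes and Gibbs errors of a singular model are governed by its learning coefficient λ and its singular fluctuation ν. We determine ν to leading order, at every inverse temperature β, for the restricted Boltzmann machine with M observable and N hidden units. The true distribution is a product distribution, and the prior satisfies an explicit bound on the weights. The sample size tends to infinity first, and then M → ∞ with N/M → α < 1. For α = 0 there is a phase transition at β = 1/2. The redundant units contribute (MN/4){(2 − 1/β)₊² + o(1)} to the coefficient of the Bayes generalization error, so their leading cost vanishes for β ≤ 1/2. For 0 < α < 1 the limit is given by three scalar equations and is analytic in β.

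**Mathematics Subject Classifications:** 62F15, 62F12, 60B20

**Key Words and Phrases:** Singular fluctuation, learning coefficient, generalization error, training error, random matrix

## 1. Introduction

Models with hidden variables have degenerate Fisher information, and their errors cannot be found by counting parameters. Watanabe [11, 12] showed that two birational invariants take the place of the parameter count. These are the learning coefficient λ and the singular fluctuation ν.

The learning coefficient is a real log canonical threshold, and it has been computed for many models. Rusakov and Geiger [10] treated naive Bayesian networks, and Drton et al. [7] treated factor analysis. Aoyagi [3, 4] studied restricted Boltzmann machines. At zero weights and for M > N, she obtained λ = M/2 + MN/4.

Of the four errors introduced in [4], however, λ determines only the Bayes generalization error, and only at β = 1. The other three errors, the other temperatures and the mean penalty of WAIC all require ν. This invariant is an expectation over a Gaussian process, and it cannot be read from the exponents of a resolution. Yamada and Watanabe [13] computed it for quasi-regular models, where ν = λ, and conjectured that the two differ in general. We know of no evaluation for Boltzmann machines outside that class.

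Here we obtain ν for restricted Boltzmann machines with N ≤ M − 2, a product true distribution, and a prior satisfying condition (P) of Section 3. Theorem 1 expresses ν exactly by a Gaussian matrix integral. Theorem 2 evaluates this integral to leading order as M → ∞ with N/M → α ∈ [0, 1). Together they give all four errors at every temperature.

When N = o(M), two consequences are simple to state:

- At β = 1, the redundant units contribute asymptotically three times as much to ν as to λ.
- For β ≤ 1/2, the term MN/4 disappears from the Bayes generalization error.

The main difficulty is that the likelihood sees only the off-diagonal entries of a Gram matrix. The matrix integral is therefore not rotation invariant, and the missing diagonal matters at leading order when α > 0. We prove that a constant diagonal is optimal to this order. The proof uses a known comparison of gaps for Dyson Brownian motion; see Aggarwal and Huang [1, Section 2].

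The remaining integral is a matrix model in an external field. Its Schwinger–Dyson equation is of the type introduced by Brézin and Gross [5], and square-root solutions are known from the physics of the Kontsevich–Penner model [6]. We prove that the limit has this form, without assuming a one-cut ansatz. The transition at α = 0 has the same mechanism as that of the spherical spin glass [9]; see [8] for spherical integrals of sublinear rank.

Section 2 recalls the two invariants. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. The four errors and the singular fluctuation

Let $x^{(1)},\dots,x^{(n)}$ be independent samples from a positive distribution $q$ on a finite set. Let $p(x|w)>0$ be an analytic model containing $q$. Its parameter set $W$ is compact and semianalytic, and is the closure of its interior. Let $\psi$ be a smooth positive prior density on $W$. Put

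$$K(w)=\sum_x q(x)\log\frac{q(x)}{p(x|w)},\qquad K_n(w)=\frac1n\sum_{t=1}^n\log\frac{q(x^{(t)})}{p(x^{(t)}|w)}.$$

For $\beta>0$, write $E_w$ for the mean under the density proportional to $e^{-n\beta K_n}\psi$. The Gibbs generalization and training errors are $G_g=E_w[K]$ and $G_t=E_w[K_n]$. The Bayes errors $B_g$ and $B_t$ are obtained from $K$ and $K_n$ by replacing $p(x|w)$ with $E_w[p(x|w)]$.

The learning coefficient $\lambda$ and its order $\theta$ are characterized by

$$\int_W e^{-nK}\psi\,dw\asymp n^{-\lambda}(\log n)^{\theta-1}.$$

We use the following theorem of Watanabe [12]. The four errors multiplied by $n$ converge in law and are asymptotically uniformly integrable. Moreover, there is a number $\nu=\nu(\beta)$, the singular fluctuation, such that

$$\begin{aligned}
nE[B_g]&\to\frac{\lambda-\nu}{\beta}+\nu, & nE[B_t]&\to\frac{\lambda-\nu}{\beta}-\nu,\\
nE[G_g]&\to\frac\lambda\beta+\nu, & nE[G_t]&\to\frac\lambda\beta-\nu .
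\end{aligned}\tag{1}$$

The mean gap between generalization and training is thus asymptotic to $2\nu/n$. This is the correction estimated by WAIC. In a regular model, $2\lambda$ and $2\nu$ both equal the number of parameters.

## 3. Restricted Boltzmann machine

For $x\in\{0,1\}^M$, consider

$$p(x|a,b,c)\propto\prod_{i=1}^M e^{b_ix_i}\prod_{j=1}^N\Big(1+\exp\Big(\sum_{i=1}^M a_{ij}x_i+c_j\Big)\Big).$$

The true distribution is the product distribution $q(x)\propto\exp(\sum_i b_i^*x_i)$, corresponding to $a^*=0$. Write $a_i=(a_{i1},\dots,a_{iN})$, and let

$$W=\{a: |a_i|\le R\text{ for all }i\}\times W_b\times W_c .$$

Here $|\cdot|$ is the Euclidean norm, $R>0$, the sets $W_b,W_c$ are compact boxes with nonempty interior, and $b^*$ is interior to $W_b$. We assume:

**(P)** $1\le N\le M-2$, and either $R\le 1/(10M)$ or $M\ge 6N\exp(\sinh^2(R/2))$.

The first alternative is the local setting around $a^*=0$, as in [4]. When $N=o(M)$, the second allows any fixed $R$ for large $M$.

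**Definition 1.** Let $\xi_{ik}$, $i<k$, be independent standard normal variables. Denote the rows of $A\in\mathbb R^{M\times N}$ by $A_i$. For $1\le N\le M-2$, set

$$\nu_{M,N}(\beta)=\frac{d}{d\beta}\,E\log\int_{\mathbb R^{M\times N}}\exp\sum_{i<k}\Big(\sqrt\beta\,\xi_{ik}\,A_i\cdot A_k-\frac12(A_i\cdot A_k)^2\Big)\,dA .$$

Lemmas 1 and 2 show that this is well defined.

**Theorem 1.** *For the product distribution $q$, and under (P),*

$$\lambda=\frac M2+\frac{MN}4,\qquad\theta=1,\qquad\nu(\beta)=\frac M2+\nu_{M,N}(\beta).$$

*In particular, $\nu$ does not depend on $b^*$ or $\psi$.*

The local value of $\lambda$ is Aoyagi's. Appendix A.1 contains the proof of the theorem.

**Definition 2.** Let $\rho_{\tau,\sigma}$ be the semicircle law with mean $\tau$ and variance $\sigma^2$. Given a compactly supported probability measure $\rho$ and numbers $\mu\in\mathbb R$, $v>0$, put

$$r(y)=\sqrt{(y-\mu)^2+v},\qquad s(y)=\frac12\Big(y+r(y)+\int\frac{y+y'-2\mu}{r(y)+r(y')}\,\frac{\rho(dy')}{r(y')}\Big).\tag{2}$$

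**Theorem 2.** *Fix $\beta>0$. Let $M\to\infty$ with $N\ge1$ and $N/M\to\alpha\in[0,1)$. Then*

$$\nu_{M,N}(\beta)=\frac{MN}{4}\big(\Theta(\alpha,\beta)+o(1)\big),$$

*where $\Theta$ is as follows.*

**Case 1.** *If $\alpha=0$, which includes every fixed $N$, then*

$$\Theta(0,\beta)=\begin{cases}1/(1-\beta),&\beta\le1/2,\\ 4-1/\beta,&\beta\ge1/2.\end{cases}$$

**Case 2.** *If $0<\alpha<1$, there is exactly one $(\tau,\mu,v)\in\mathbb R^2\times(0,\infty)$ such that, with $\rho=\rho_{\tau,\sqrt\beta}$,*

$$\int\frac{d\rho}{r}=\mu,\qquad\frac v2+\int\frac{y-\mu}{r}\,d\rho=2\alpha-1,\tag{3}$$

$$\int s\,d\rho=\tau.\tag{4}$$

*For this solution,*

$$\Theta(\alpha,\beta)=\frac1{\alpha\beta}\int(y-\tau)s(y)\,\rho(dy).$$

*This function is real analytic in $\beta$, and $1<\Theta<1/\alpha$.*

Appendix A.2 proves Theorem 2 and the following consequence.

**Corollary 1.** *For the product distribution $q$, under (P) and in the limit of Theorem 2,*

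$$\lim_{n\to\infty}nE[B_g]=\frac M2+\frac{MN}4\big(\Gamma(\alpha,\beta)+o(1)\big),$$

*where*

$$\Gamma(0,\beta)=\Big(\max\Big\{0,\,2-\frac1\beta\Big\}\Big)^2,\qquad\Gamma(\alpha,\beta)=\frac1{\alpha\beta}\int(s-\tau)^2d\rho>0\quad(0<\alpha<1).$$

The other three errors follow by substitution in (1).

**Remark 1.** For $\beta=1$ and $N=o(M)$ we get $2\nu=M+(3/2+o(1))MN$. For large $M$ this exceeds the number $MN+M+N$ of parameters, while $2\lambda$ is smaller than that number. The same singularity therefore makes the free energy penalty smaller than that of BIC, and the mean WAIC penalty larger than that of AIC.

**Remark 2.** We always have $\Theta>1$, so $\nu-\lambda$ is positive and of order $MN$ for large $M$. Since Theorem 2 holds along every sequence, a diagonal argument also gives $\Theta(\alpha,\beta)\to\Theta(0,\beta)$ as $\alpha\downarrow0$.

## 4. Discussion

Write $n_{\rm red}=MN/4$ for the part of $\lambda$ due to the redundant units. In our setting with $N=o(M)$, their contribution to $\lim nE[B_g]$ is $o(n_{\rm red})$ for $\beta\le1/2$. It equals $n_{\rm red}$ at $\beta=1$, and its leading term approaches $4n_{\rm red}$ as $\beta$ grows. In regular and quasi-regular models, by contrast, $\lim nE[B_g]$ does not depend on $\beta$.

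Step 3 of the proof indicates the reason. Below $\beta=1/2$, the free energy is attained by weights spread over all eigenvectors of the sampling noise. Above it, a positive fraction of their squared length lies at the top of the noise spectrum, and the machine fits spurious correlations.

These statements concern a product true distribution, and they do not say that tempering helps at every true distribution. We have not treated $a^*\ne0$, the range $N\ge M-1$, the limit $\alpha=1$, priors violating (P), or limits in which $M$ grows together with $n$.

## A. Appendix

### A.1. The proof of Theorem 1

For $z,z'\in\mathbb R^N$, let $H(z,z')=\prod_j(1+z_jz_j')-1$. Given $\epsilon>0$, put $t_0=10M\sqrt\epsilon$. The *level* of $z$ is the least integer $m\ge0$ with $|z|\le2^mt_0$. A vector of positive level is called *large*.

For $m=(m_1,\dots,m_M)$, write $|m|=\sum m_i$. Let $V(\epsilon,m)$ be the volume of the set of $(z_1,\dots,z_M)$ such that $|z_i|\le\bar R$, the level of $z_i$ is $m_i$, and $|H(z_i,z_k)|\le\epsilon$ for all $i<k$.

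**Lemma 1.** (1) *If $\bar R\le1/(10M)$, then*

$$V(\epsilon,m)\le(40M)^{MN}\epsilon^{MN/2}\,2^{-(M-N-1)|m|}.$$

*The same bound holds with $z\cdot z'$ in place of $H$ and with $\bar R=\infty$.*

(2) *If $M\ge6Ne^{\bar R^2}$, then $V(\epsilon,m)\le C\epsilon^{MN/2}2^{-|m|}$, where $C$ is independent of $\epsilon$ and $m$.*

*Proof.* Arrange that $m_1\ge m_2\ge\cdots$, and let $k$ be the number of large vectors.

(1) In both cases $|\nabla_zH(z,z')-z'|\le|z'|/(10M)$. Hence the cosine of the angle between two large vectors is at most $1/(5M)$ in absolute value. The Gram matrix of their directions is within $1/5$ of the identity in operator norm. In particular, $k\le N$.

Fix $z_1,\dots,z_{i-1}$ and put $l=\min\{i-1,k\}$. Map $z$ to the $l$ numbers $H(z,z_p)/|z_p|$, $p\le l$, together with its projection onto $\{z_1,\dots,z_l\}^\perp$. This map is the sum of a linear map with singular values at least $\sqrt{4/5}$ and a $1/10$-Lipschitz map. So it is injective, with Jacobian at least $2^{-N}$ in absolute value.

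Since $2\epsilon/|z_p|\le2^{-m_p}t_0$, the possible $z_i$ have volume at most

$$(4t_0)^N\,2^{(N-l)m_i-m_1-\dots-m_l}.$$

Multiply these bounds. For $i\le k$, the total coefficient of $m_i$ is $(N-i+1)-(M-i)$, as required.

(2) Put $\kappa=e^{\bar R^2}$ and $\hat z=(\prod_{j\in J}z_j)_{J\ne\emptyset}$. Then $H(z,z')=\hat z\cdot\hat z'$ and $|z|^2\le|\hat z|^2\le\kappa|z|^2$. The unit vectors $\hat z_i/|\hat z_i|$, $i\le k$, have a Gram matrix of norm at most $3/2$.

Go through the large vectors in order. Call $z_i$ a *pivot* if its distance from the span of the earlier pivots is at least $|z_i|/2$. Suppose that the first $t$ large vectors contain $l$ pivots. Regard the span of these pivots as a subspace of the coordinates with $|J|=1$.

Each of the first $t$ unit vectors has a projection onto this span of squared length at least $3/(4\kappa)$. The sum of these squared lengths is at most $3l/2$. Thus $t\le2\kappa l$, and in particular $k\le2\kappa N$. Applying this to each initial segment $\{i:m_i\ge j\}$ and summing over $j\ge1$ gives

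$$\sum_{p\ \text{pivot}}m_p\ge|m|/(2\kappa).$$

A vector $z$ of level zero satisfies $|H(z,z_p)-z\cdot z_p|\le\kappa\bar R^2t_0^2$. Hence $|z\cdot z_p|\le C\epsilon$ for each pivot. Given the large vectors, it is therefore confined to a set of volume at most $C\epsilon^{N/2}2^{-|m|/(2\kappa)}$.

For the large vectors themselves, use the volume of a ball. We obtain

$$V(\epsilon,m)\le C\epsilon^{MN/2}2^{(N-(M-k)/(2\kappa))|m|}.$$

Finally, $(M-k)/(2\kappa)\ge2N$. Q.E.D.

We now prove Theorem 1. Let $U(w)=\log(p(\cdot|w)/q)+K(w)$. This is an element of the space $L^2_0(q)$ of functions with mean zero. Since $K=\log\sum_xq(x)e^{U(x)}$, on $W$ we have

$$K\asymp|U|^2,\qquad K=\tfrac12|U|^2+O(|U|^3),\qquad n(K-K_n)=\sqrt n\,(\zeta_n,U).$$

Here $\zeta_n$ is defined by $(\zeta_n,g)=n^{-1/2}\sum_tg(x^{(t)})$. It converges in law to a standard Gaussian vector in $L_0^2(q)$.

We use Aoyagi's coordinates [4], up to sign. With $e_i$ the unit vectors, they are

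$$\bar a_{ij}=\frac{\sinh(a_{ij}/2)}{\cosh((a_{ij}+c_j)/2)},\qquad b_i'=U(e_i)-U(0).$$

The map $(a,b,c)\mapsto(\bar a,b',c)$ is a diffeomorphism onto its image, and $|\bar a_i|\le\bar R:=\sinh(R/2)$. Direct calculation gives

$$U(e_i+e_k)-U(e_i)-U(e_k)+U(0)=\log\big(1+H(\bar a_i,\bar a_k)\big).\tag{5}$$

Hence $|b'|$ and all $|H(\bar a_i,\bar a_k)|$, $i<k$, are at most $C|U|$.

Substitute $\bar a=n^{-1/4}A$ and $b'=n^{-1/2}h$. As a multilinear polynomial in $x$, the function $U$ has linear coefficients $b_i'$ and quadratic coefficients (5). Its higher coefficients are $O(|a|^3)$. So $\sqrt n\,U$ converges locally uniformly to the centered version of

$$\sum_ih_ix_i+\sum_{i<k}(A_i\cdot A_k)x_ix_k .$$

Let $\chi_i=(x_i-Ex_i)/\omega_i$, where $\omega_i^2$ is the variance of $x_i$. Rescale $A_i$ by $\omega_i$, and shift and rescale $h_i$. This change has constant Jacobian, and it turns the limit into

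$$\sum_ih_i\chi_i+\sum_{i<k}(A_i\cdot A_k)\chi_i\chi_k.$$

The functions $\chi_i$ and $\chi_i\chi_k$ are orthonormal. The domains of $(A,h,c)$ exhaust $\mathbb R^{MN}\times\mathbb R^M\times W_c$. Apart from the factor $n^{-M/2-MN/4}$, the prior density in these coordinates is bounded and converges to a positive function of $c$.

We next check tightness. By (P) and Lemma 1, the set $\{\sqrt n|U|\le T\}$ has volume at most $CT^{M+MN/2}$ in the rescaled coordinates. For fixed $T$, the volume of its part with $|A|+|h|>L$ tends to zero as $L\to\infty$, uniformly in $n$. If $\zeta_n$ is bounded, then

$$e^{-n\beta K_n}\le Ce^{-n|U|^2/C}.$$

We may therefore pass to the limit in the posterior integrals along any convergent sequence of values of $\zeta_n$. The same is true after inserting the factor $\sqrt n(\zeta_n,U)$.

Taking $\zeta_n=0$ gives the values of $\lambda$ and $\theta$. For random $\zeta_n$, the extended continuous mapping theorem gives

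$$n(G_g-G_t)\to\sum_{i=1}^M\xi_i^2+\Big\langle\sum_{i<k}\xi_{ik}A_i\cdot A_k\Big\rangle\quad\text{in law}.$$

All the $\xi$ are independent standard normal variables. The bracket is the mean under the weight $\exp\big(\beta\sum_{i<k}\{\xi_{ik}A_i\cdot A_k-\frac12(A_i\cdot A_k)^2\}\big)$.

By Watanabe's theorem, the expectation of the right side is $2\nu$. Replacing $A$ by $\beta^{-1/4}A$ shows that it equals $M+2\nu_{M,N}(\beta)$. Q.E.D.

### A.2. The proof of Theorem 2

Throughout, $N/M\le\alpha_0<1$, $\sigma=\sqrt\beta$ and $S=AA^{\mathsf T}$. Constants may depend on $\alpha_0$ and $\sigma$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm.

Let $\Xi$ be the Gaussian symmetric matrix with density proportional to $e^{-\|\Xi\|^2/4}$. The spectral measure of $\Xi/\sqrt M$ tends to $\rho_{0,1}$, and its extreme eigenvalues tend to $\pm2$, in probability. Its operator norm has bounded moments, and exceeds $3$ with exponentially small probability [2].

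For a symmetric matrix $X$, let $X^\circ$ be its off-diagonal part and $\Pi X$ its traceless part. For $P\in\{\circ,\Pi,\mathrm{id}\}$, define

$$Z^P(Y)=\int\exp\Big(\frac12\operatorname{tr}(Y\,PS)-\frac14\|PS\|^2\Big)dA.$$

Denote the corresponding mean by $\langle\cdot\rangle$. Then

$$\nu_{M,N}=\frac1{2\sigma}\frac{d}{d\sigma}E\log Z^\circ(\sigma\Xi).\tag{6}$$

**Lemma 2.** *For each of the three projections, $Z^P$ is finite, and*

$$|\operatorname{tr}(Y\,PS)|\le C\sqrt N\,\|Y\|_{\rm op}\|PS\|,\tag{7}$$

$$\langle\|PS\|^2\rangle+\Big|\log\frac{Z^P(Y)}{Z^P(0)}\Big|\le CN(M+\|Y\|_{\rm op}^2).\tag{8}$$

*Proof.* We have $(\operatorname{tr}S)^2\le N\|S\|^2$, and hence $\|\Pi S\|^2\ge(1-N/M)\|S\|^2$. This proves (7) for $\Pi$ and $\mathrm{id}$.

Let $I$ index the $N$ largest diagonal entries of $S$. Obtain $S'$ by setting the rows and columns in $I$ to zero. Since $S$ is an approximation of rank at most $N$ to its own diagonal, the Eckart–Young theorem gives $\sum_{i\notin I}S_{ii}^2\le\|S^\circ\|^2$. Thus

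$$\sum_{i\notin I}S_{ii}\le\sqrt N\|S'\|\le\sqrt{2N}\,\|S^\circ\|.\tag{9}$$

The matrix $S^\circ-S'^\circ$ has rank at most $2N$ and norm at most $\|S^\circ\|$. The trace norm of $S'^\circ$ is at most $2\operatorname{tr}S'$. This proves (7) for $\circ$.

By homogeneity and Lemma 1, the volume of $\{\|PS\|\le T\}$ is a finite multiple of $T^{MN/2}$. So $Z^P$ is finite. Scaling $A$ gives

$$\langle\|PS\|^2\rangle=MN+\langle\operatorname{tr}(Y\,PS)\rangle.$$

With (7), this bounds the first term in (8). For the second term, integrate the derivative of $\log Z^P(tY)$ over $0\le t\le1$. Q.E.D.

#### A.2.1. Step 1: Monotonicity in the eigenvalue gaps

Order eigenvalues increasingly. Write $Y\preceq Y'$ if every gap between consecutive eigenvalues of $Y$ is at most the corresponding gap of $Y'$. Put

$$Q(Y)=\int e^{-\|\Pi(S-Y)\|^2/4}dA=e^{-\|\Pi Y\|^2/4}Z^\Pi(Y).$$

**Lemma 3.** *The function $Q$ is nonincreasing for $\preceq$. For every symmetric matrix $D$,*

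$$E\log Q(D+\sigma\Xi)\le E\log Q(\sigma\Xi).$$

*Proof.* We first show that if $Y\preceq Y'$, then the spectra of $Y+\sigma\Xi$ and $Y'+\sigma\Xi$ can be coupled so as to preserve this order. By taking weak limits, we may assume that both initial spectra are simple.

Drive the two Dyson processes

$$dy_i=\sqrt2\,dB_i+\sum_{k\ne i}\frac{dt}{y_i-y_k}$$

by the same Brownian motions up to time $\sigma^2$. They have strong solutions without collisions [2, Section 4.3]. The drift of the gap $g_i=y_{i+1}-y_i$ is

$$\frac2{g_i}-\sum_{k\ne i,i+1}\frac{g_i}{(y_{i+1}-y_k)(y_i-y_k)},$$

which is nondecreasing in every other gap. The difference of the two gap vectors therefore solves a linear differential equation whose matrix is continuous in time and has nonnegative off-diagonal entries. Such an equation preserves the nonnegative orthant. This proves the coupling assertion.

Let $l=M-N$. For a matrix $X$ with eigenvalues $y_i$, put

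$$\phi_\epsilon(X)=\mathbf 1\{y_l-y_1\le\epsilon\}\prod_{k>l}(y_k-y_1)^{-(l+1)/2}.$$

This function is nonincreasing for $\preceq$. By the coupling, so is $Y\mapsto E\phi_\epsilon(Y+\Xi)$.

Up to a constant, this expectation is the integral of $\phi_\epsilon(X)e^{-\|\Pi(X-Y)\|^2/4}$ over symmetric matrices modulo scalars. Choose representatives with $y_1=0$, apply Weyl's integration formula, and rescale $y_2,\dots,y_l$ by $\epsilon$. After division by $\epsilon^{l(l+1)/2-1}$, dominated convergence gives as $\epsilon\to0$ a positive constant times

$$\int_{O(M)}\int_{0<y_{l+1}<\dots<y_M}e^{-\|\Pi(O\Lambda O^{\mathsf T}-Y)\|^2/4}\prod_{k>l}y_k^{(l-1)/2}\prod_{l<i<k}(y_k-y_i)\,dy\,dO,$$

where $\Lambda=\operatorname{diag}(0,\dots,0,y_{l+1},\dots,y_M)$.

The two products form the Jacobian of $dA$ in terms of the squared singular values of $A$. So this integral is a constant multiple of $Q(Y)$, and $Q$ is nonincreasing. The last assertion follows by applying the coupling to $0\preceq D$. Q.E.D.

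#### A.2.2. Step 2: Restoring rotation invariance

**Lemma 4.** $E\log Z^\circ(\sigma\Xi)=E\log Z^\Pi(\sigma\Xi)+o(MN)$.

*Proof.* Clearly $Z^\circ(\sigma\Xi)\ge Z^\Pi(\sigma\Xi^\circ)$. Convexity of $\log Z^\Pi$ and Lemma 2 give

$$\log Z^\Pi(\sigma\Xi)-\log Z^\Pi(\sigma\Xi^\circ)\le CN\max_i|\Xi_{ii}|\,(M+\|\Xi\|_{\rm op}^2)^{1/2}.$$

The expectation of the right side is $O(N\sqrt{M\log M})$. This proves the lower bound. The upper bound has three parts.

*Truncation.* Put $\epsilon=\sqrt{C_1MN}$, and let $m_i$ be the level of $A_i$ as in Lemma 1. Define

$$\Omega=\{A:\ \|S^\circ\|\le\epsilon,\ |m|\le C_2N\log M\}.$$

Suppose that $\|\Xi\|_{\rm op}\le3\sqrt M$. For large $C_1$, the set $\{\|S^\circ\|>\epsilon\}$ carries at most a quarter of $Z^\circ(\sigma\Xi)$, by (8).

On its complement the exponent is $O(MN)$, by (7). This complement contains the cube $[0,1/M]^{MN}$. By Lemma 1, its part outside $\Omega$ has volume at most

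$$e^{CMN\log M}\,2^{M-(M-N-2)C_2N\log M}.$$

For large $C_2$, this part also carries at most a quarter of the integral. The integral restricted to $\Omega$ therefore satisfies $Z^\circ_\Omega\ge Z^\circ/2$. In particular, this holds at $\Xi=0$.

For arbitrary $\Xi$, comparison with $\Xi=0$ through (7) and (8) gives $\log(Z^\circ/Z^\circ_\Omega)\le CN(M+\|\Xi\|_{\rm op}^2)$. Hence

$$E\log Z^\circ\le E\log Z^\circ_\Omega+o(MN).$$

*Fixing the diagonal.* Put $\eta=\sqrt M/\log M$ and $k_i=\lfloor S_{ii}/\eta\rfloor$. Divide $\Omega$ into cells $\Omega_D$ according to $D=\eta\operatorname{diag}(k_i)$, and discard cells of volume zero. On $\Omega_D$, write $S=S^\circ+D+D'$. By (9) and the bound on $|m|$,

$$\|D'\|^2\le N\eta^2+\eta\sum_{i\notin I}S_{ii}\le\frac{CMN}{\log M},\qquad\sum_i\log(1+k_i)\le CN\log M.$$

For $t=2+\log_2M$ we have $\sum_{k\ge0}(1+k)^{-t}\le1+1/M$. So the number of cells is at most

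$$e^{tCN\log M}(1+1/M)^M\le e^{C'N\log^2M}.$$

Each $\log Z^\circ_{\Omega_D}$ is a $C\sqrt{MN}$-Lipschitz function of the standard Gaussian variables $\Xi_{ik}$, $i<k$. Gaussian concentration gives

$$E\log Z^\circ_\Omega\le\max_DE\log Z^\circ_{\Omega_D}+O(N\sqrt M\log M).$$

*Comparison.* On $\Omega_D$ we have the orthogonal decomposition $\Pi(S-D)=S^\circ+\Pi D'$. Adding $\frac\sigma2\operatorname{tr}(\Xi\,\Pi D')$ to the exponent can only increase the expected logarithm. This follows from Jensen's inequality in the independent diagonal entries of $\Xi$. Subtracting $\frac14\|\Pi D'\|^2$ costs $o(MN)$, uniformly in $D$.

After these two changes, enlarge the domain to all $A$ and complete the square. We get

$$E\log Z^\circ_{\Omega_D}\le E\log Q(D+\sigma\Xi)+\frac{\sigma^2}4E\|\Pi\Xi\|^2+o(MN).$$

By Lemma 3, the right side is at most $E\log Z^\Pi(\sigma\Xi)+o(MN)$. Q.E.D.

The function $E\log Z^\circ(\sigma\Xi)$ is convex in $\sigma$. If its increments divided by $MN$ converge to those of a differentiable function, then the derivatives converge too. By (6) and Lemma 4, it suffices to find the limiting increments of $(MN)^{-1}E\log Z^\Pi(\sigma\Xi)$.

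The random increments are uniformly integrable by (8). So we may replace $\sigma\Pi\Xi/\sqrt M$ by deterministic traceless matrices $Y$. Their spectral measures tend to $\rho_{0,\sigma}$, and their extreme eigenvalues tend to $\pm2\sigma$. After rescaling $A$ by $M^{1/4}$ and dropping a constant, the integral to be evaluated is

$$\mathcal Z(Y)=\int\exp\Big(\frac M2\operatorname{tr}(YS)-\frac M4\|\Pi S\|^2\Big)dA.$$

#### A.2.3. Step 3: The case α = 0

Let $\rho=\rho_{0,\sigma}$ and $G(z)=\int(z-y)^{-1}\rho(dy)$. We claim that

$$L_M:=\frac{\log\mathcal Z(Y)}{MN}+\frac12\log\frac M{2\pi}\ \longrightarrow\ \min_{z\ge2\sigma}\Big\{\frac{z^2}4-\frac12\int\log(z-y)\,d\rho\Big\}.\tag{10}$$

With $\gamma=1-N/M$, we have

$$\|\Pi S\|^2\ge\gamma\|A^{\mathsf T}A\|^2\ge2z\operatorname{tr}S-Nz^2/\gamma.$$

For $z>2\sigma$, Gaussian integration then gives the upper bound in (10).

For the lower bound, let $g$ be positive and continuous. Apply Jensen's inequality with the columns of $A$ independent centered Gaussian vectors of covariance $\Sigma=g(Y)/M$. Under this law,

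$$E\|\Pi S\|^2\le E\|S\|^2=N(\operatorname{tr}\Sigma)^2+N(N+1)\operatorname{tr}\Sigma^2.$$

Since $N=o(M)$, we obtain

$$\liminf L_M\ge\frac12+\frac12\int(\log g+yg)\,d\rho-\frac14\Big(\int g\,d\rho\Big)^2.$$

Let $z_*$ be the minimizer in (10), and take $z>z_*$, so that $z>G(z)$. Near the support of $\rho$, choose $g=(z-y)^{-1}+g_0$, where $g_0\ge0$ and $\int g\,d\rho=z$. The lower bound is then at least

$$\frac{z^2}4-\frac12\int\log(z-y)\,d\rho-\frac12\int(z-y)g_0\,d\rho.$$

As $g_0$ concentrates at $2\sigma$, the last integral tends to $(z-2\sigma)(z-G(z))$. This tends to zero as $z\downarrow z_*$, which proves (10).

For the semicircle law,

$$z=\beta G+1/G,\qquad 0<G\le1/\sigma,\qquad\int\log(z-y)\,d\rho=\beta G^2/2-\log G.$$

Thus $z_*=G(z_*)=(1-\beta)^{-1/2}$ for $\beta\le1/2$, and $z_*=2\sigma$ otherwise. The minimum in (10) is, respectively,

$$\frac14-\frac14\log(1-\beta),\qquad\beta-\frac14-\frac14\log\beta.$$

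The resulting function is continuously differentiable in $\beta$, with derivative $\Theta(0,\beta)/4$. This proves Case 1.

#### A.2.4. Step 4: The limiting equation for 0 < α < 1

For $y\in\mathbb R^M$, consider the weight $\exp(\frac M2\sum_i y_iS_{ii}-\frac M4\|S\|^2)$. Let $f_M(y)$ be $2/M^2$ times the logarithm of its integral, shifted so that $f_M(0)=0$. This function is convex and symmetric. Put $s_i=\langle S_{ii}\rangle=M\partial_if_M$.

Scale the $i$th row, rotate the rows $i$ and $k$, and differentiate in $y_i$. These operations give, respectively,

$$\sum_k\langle S_{ik}^2\rangle=y_is_i+\frac NM,\qquad M(y_i-y_k)\langle S_{ik}^2\rangle=s_i-s_k,\qquad\operatorname{Var}S_{ii}=\frac2M\partial_is_i.\tag{11}$$

In particular $0\le s_i\le|y_i|+1$, and the $s_i$ are ordered in the same way as the $y_i$.

On $[-L,L]^M$, the function $f_M$ is thus $(L+1)$-Lipschitz for the 1-Wasserstein distance between empirical measures. By a diagonal argument, every subsequence has a further subsequence along which

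$$f_M(y)\to\Phi(\rho)$$

whenever the $y_i$ are uniformly bounded and their empirical measures tend to $\rho$. The limit $\Phi$ has the same Lipschitz property. We work along such a subsequence. The final answer will not depend on it.

Again write $G(z)=\int(z-y)^{-1}\rho(dy)$. Call $\rho$ *admissible* if it has a Hölder continuous density on $\mathbb R$, positive exactly on an interval $(-L,L)$, and $L+G(-L)>0$.

**Lemma 5.** *For admissible $\rho$, there is a bounded nondecreasing function $s\ge0$ on $[-L,L]$ such that*

$$s(y)^2+\int\frac{s(y)-s(y')}{y-y'}\,\rho(dy')=y\,s(y)+\alpha\quad\text{a.e.},\tag{12}$$

*and such that, for every affine map $T$,*

$$\Phi(T_*\rho)\ge\Phi(\rho)+\int(T(y)-y)s(y)\,\rho(dy).\tag{13}$$

*Proof.* Sample the $y_i$ independently from $\rho$. The density of $\rho$ is bounded, and $s_i$ is bounded and nondecreasing in $y_i$. Integration in $y_i$ therefore gives $E\,\partial_is_i\le C$.

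By the Markov and Chernoff inequalities, we can choose realizations $y_1<\dots<y_M$ whose empirical measures tend to $\rho$ and which have these properties:

- $M^{-1}\sum_i\operatorname{Var}S_{ii}\to0$;
- every interval of length $\ell\ge M^{-4/5}$ contains at most $CM\ell$ points;
- at most $M^{3/4}$ pairs are closer than $M^{-3/2}$.

By Helly's theorem, the monotone interpolations of $y_i\mapsto s_i$ converge along a further subsequence to a function $s$. Convexity of $f_M$ gives (13).

Multiply the first identity in (11) by $g(y_i)/M$, with $g$ continuous, and sum over $i$. Use the second identity for the terms with $k\ne i$. All terms pass to the limit, apart from the pairs with $0<|y_i-y_k|\le\delta$.

Pairs closer than $M^{-3/2}$ contribute $O(M^{-1/4})$, since $\langle S_{ik}^2\rangle\le C$. For the other pairs, write $s_i-s_k=\sum_{k\le l<i}(s_{l+1}-s_l)$. For each such $l$, the distance $y_i-y_k$ is at least each of $|y_i-y_l|$, $|y_k-y_l|$ and $M^{-3/2}$. Their contribution is therefore at most

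$$C\max_l\Big(\frac1M\sum_{i:\,|y_i-y_l|\le\delta}\min\{|y_i-y_l|^{-1/2},M^{3/4}\}\Big)^2\le C'\delta+o(1).$$

Let $\delta\to0$. The choice $g=1$ shows that the nonnegative divided difference is integrable, and general $g$ gives (12). Q.E.D.

**Lemma 6.** *For admissible $\rho$, every bounded nondecreasing solution $s\ge0$ of (12) has the form (2) on $(-L,L)$, where $v>0$ and $(\mu,v)$ satisfies (3).*

*Proof.* An interior jump of $s$ would make the integral in (12) tend to infinity near the jump. So $s$ is continuous on $(-L,L)$. We extend it continuously to the endpoints.

Let $F(z)=\int s(y)(z-y)^{-1}\rho(dy)$. By Hölder continuity of the density, $G$ has continuous boundary values $G_\pm$ on the two sides of the slit $[-L,L]$. Dominated convergence and (12) give

$$F_\pm+\alpha=s\,(s-y+G_\pm)\quad\text{a.e.}\tag{14}$$

Identify the slit sphere with the unit disc by $z=L(\zeta+\zeta^{-1})/2$. The imaginary part of $F$ is bounded, so $F$ belongs to the Hardy space $H^2$. Its boundary values agree almost everywhere with a continuous function. Hence $F$ is continuous on the closed disc, and (14) holds everywhere.

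The function

$$\Delta(z)=(z-G(z))^2+4(F(z)+\alpha)$$

has boundary values $h_\pm^2$, where $h_\pm=2s-y+G_\pm$. We check that $h$ avoids $(-\infty,0]$.

- In the interior of the slit, $h_\pm$ is not real.
- At $-L$, we have $h\ge L+G(-L)>0$.
- At $L$, the left side of (14) is positive. Both factors on the right are then positive, and $h$ is their sum.

So $h$ has winding number zero. Since $\Delta$ has a double pole at infinity, it has exactly two zeros. By symmetry under conjugation,

$$\Delta(z)=\big((z-\mu)^2+v\big)k(z)^2$$

with real $\mu,v$. Here $k$ is holomorphic on the slit sphere, continuous up to the boundary and nowhere zero, with $k(\infty)=1$.

The function $k$ is positive on $[L,\infty)$, and $\Delta(L)>0$. So the quadratic factor is positive on the slit. Let $r$ be its positive square root there. Then $h_\pm=rk_\pm$, with the sign fixed at $L$.

It follows that

$$k(z)=1+\int\frac{\rho(dy)}{(z-y)r(y)},$$

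because the difference of the two sides has real continuous boundary values and vanishes at infinity. Substitution in $2s=y-G_\pm+rk_\pm$ gives (2).

As $z\to+\infty$, we have $\sqrt{\Delta(z)}=z+(2\alpha-1)/z+O(z^{-2})$. Comparison with the expansion of $r(z)k(z)$ gives (3). In particular, $\mu>0$.

If $v\le0$, the quadratic factor would have a positive zero, necessarily in $(L,\infty)$. But $\Delta>0$ there. Hence $v>0$. Q.E.D.

#### A.2.5. Step 5: The case 0 < α < 1

*Solving (3) for a semicircle law.* Let $\rho=\rho_{\tau,\sigma}$ and $L=|\tau|+2\sigma+2$. The measures $(1-\epsilon)\rho+\epsilon\rho_{0,L/2}$ are admissible. By (3), the parameters given by Lemmas 5 and 6 satisfy $0<v<4\alpha$ and $0<\mu\le L+1$. Take a limit point $(\mu,v)$ as $\epsilon\to0$.

Suppose that $v=0$. Fatou's lemma gives $\int|y-\mu|^{-1}d\rho<\infty$, so $\mu$ is not interior to the support of $\rho$. The second equation in (3) then gives $2\alpha-1=\pm1$, a contradiction. Thus $v>0$, and (2), (3), (12) and (13) pass to the limit for $\rho$.

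The equations (3) say that $(\mu,v)$ is a critical point of

$$\Psi(\mu,v)=\frac{\mu v}2+(1-2\alpha)\mu-\int r\,d\rho .$$

On $\mathbb R\times(0,\infty)$ we have $\Psi_{\mu\mu}<0<\Psi_{vv}$. Every critical point is therefore a strict global saddle point, so there is only one. Its Hessian is nonsingular, so it depends analytically on $(\tau,\sigma)$.

Put $\varphi(\tau,\sigma)=\Phi(\rho_{\tau,\sigma})$. By (13), this function has a subgradient at every point, and the subgradient varies continuously. Hence

$$\partial_\tau\varphi=\int s\,d\rho,\qquad\partial_\sigma\varphi=\frac1\sigma\int(y-\tau)s\,d\rho.\tag{15}$$

*Solving (4).* Let $J=\int(y-\mu)r^{-1}d\rho$. Integrate (2) and symmetrize the double integral. With (3), this gives

$$2\int s\,d\rho=\tau+\int r\,d\rho+\mu J=\tau-\Psi(\mu,v).$$

Since $(\mu,v)$ is critical,

$$\frac{d}{d\tau}\int s\,d\rho=\frac{1+J}2=\alpha-\frac v4\in(0,\alpha).$$

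So (4) has a unique solution $\tau$, which is analytic in $\sigma$. It is the maximizer of $\varphi(\tau,\sigma)-\tau^2/2$.

*The limit of $\mathcal Z$.* Let $y$ be the vector of eigenvalues of $Y$. Since $\|\Pi S\|^2=\|S\|^2-(\operatorname{tr}S)^2/M$, a Gaussian integral gives

$$\mathcal Z(Y)=c_{M,N}\int_{\mathbb R}\exp\Big(\frac{M^2}2\Big(f_M(y+\tau\mathbf 1)-\frac{\tau^2}2\Big)\Big)d\tau,$$

with $c_{M,N}$ independent of $Y$.

To control the tails, let $\bar s=\partial_\tau f_M(y+\tau\mathbf 1)\ge0$. The bound $(\operatorname{tr}S)^2\le N\|S\|^2$ and (11) give

$$\bar s^2\le\frac NM\Big((\|y\|_\infty+|\tau|)\bar s+\frac NM\Big).$$

Hence $\bar s\le\alpha_0(|\tau|+C)$. As $\alpha_0<1$, the tails are negligible, and Laplace's method yields

$$\frac2{M^2}\log\frac{\mathcal Z(Y)}{c_{M,N}}\to\max_\tau\Big\{\varphi(\tau,\sigma)-\frac{\tau^2}2\Big\}.$$

The derivative of this maximum in $\sigma$ is the second expression in (15), taken at the solution of (4). It does not depend on the subsequence. By (6) and the end of Step 2,

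$$\frac{\nu_{M,N}}{M^2}\to\frac1{4\beta}\int(y-\tau)s\,d\rho.$$

This is the formula of Case 2, and it is analytic in $\beta$.

*The inequalities.* Write $y=\mu+\sqrt v\sinh t$, and similarly for $y'$. The first fraction under the integral in (2) becomes $\tanh((t+t')/2)$. Thus $s$ is strictly increasing. Using the first equation in (3), we also find

$$2(s(y)-y)=e^{-t}\Big(\sqrt v-\int\frac2{e^{-t}+e^{t'}}\,\frac{\rho(dy')}{r(y')}\Big).$$

The bracket is strictly decreasing in $t$, and $y-s(y)$ has mean zero by (4). So $y-s(y)$ changes sign exactly once, from negative to positive. Its integral against any strictly increasing function is therefore positive.

For the semicircle law,

$$\iint\frac{s(y)-s(y')}{y-y'}\,\rho(dy)\rho(dy')=\frac1\beta\int(y-\tau)s\,d\rho=\alpha\Theta.$$

Integrating (12), and using the variance of $\rho$, we obtain

$$\alpha(\Theta-1)=\int s\,(y-s)\,d\rho>0,\qquad\beta(1-\alpha\Theta)=\int(y-\tau)(y-s)\,d\rho>0.\tag{16}$$

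This completes the proof of Theorem 2.

Finally, (1) and Theorem 1 give Corollary 1 with $\Gamma=\Theta+(1-\Theta)/\beta$. For $\alpha=0$, substitute Case 1. For $\alpha>0$, equations (4) and (16) give $\alpha\beta\,\Gamma=\int(s-\tau)^2d\rho$. This is positive because $s$ is strictly increasing. Q.E.D.
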